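# Shift Invariance Is Worth One Unit of Arity When Reducing the Alphabet of a CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an optimization CSP of arity $k$ over $q$ symbols, and keep only the solutions that use at most $p$ symbols. Culus and Toulouse bound the differential ratio that survives by a number $\gamma(q,p,k)$, and by a number $\gamma_E(q,p,k)$ when the constraints are invariant under a common shift of their arguments modulo $q$. We ask how much this invariance is worth. For all $q>p\ge k\ge2$, we prove that $\gamma_E(q,p,k)$ lies between $\gamma(q-1,p-1,k-1)/(200k^8)$ and $\gamma(q-1,p-1,k-1)$. For fixed $k$, the ratio thus rises from $\Theta((p/q)^k)$ to $\Theta((p/q)^{k-1})$. When $k=2$, we give a closed formula that is exact for every prime $q$, and asymptotically exact, uniformly in $p$, as $q$ grows through all integers. In particular $\gamma_E(q,2,2)\sim1/q$, and an odd $q\ge3$ satisfies $\gamma_E(q,2,2)=1/q$ if and only if it is prime.

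**Keywords:** Differential approximation · Alphabet reduction · Combinatorial designs · Polynomial method

## 1 Introduction

### 1.1 Shift-Invariant Optimization CSPs

An instance $I$ of $k\,\mathrm{CSP}\text{-}q$ asks to optimize over $\mathbb Z_q^n$ a weighted sum $v(I,\cdot)$ of rational-valued constraints, each involving at most $k$ variables. Write $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ for its best and worst values, which we assume distinct. The *differential ratio* of a solution $x$ is

$$\frac{v(I,x)-\mathrm{wor}(I)}{\mathrm{opt}(I)-\mathrm{wor}(I)}.$$

A constraint is *shift-invariant* if adding the same element of $\mathbb Z_q$ to all its arguments leaves its value unchanged. Equations $x_i-x_j\equiv b$ are the basic example. The instances made of such constraints form the problem $k\,\mathrm{CSP}(\mathcal E_q)$.

### 1.2 Their Restriction to Few Symbols

Call a vector *$p$-valued* if at most $p$ symbols occur in it. Culus and Toulouse [2] reduce $k\,\mathrm{CSP}\text{-}q$ to $k\,\mathrm{CSP}\text{-}p$ by searching the $p$-valued solutions only, and analyse the loss through the following designs. We regard a *word* of $\mathbb Z_q^q$ as a map $\mathbb Z_q\to\mathbb Z_q$, and denote the identity map by $\iota$.

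**Definition 1 ([2,3]).** *Let $q>p\ge k\ge1$. Consider two nonempty arrays $\Psi,\Phi$ whose rows are words, those of $\Psi$ being $p$-valued.*

1. *$\gamma(q,p,k)$ is the greatest frequency of $\iota$ in $\Phi$, given that on any $k$ columns the two arrays show the same multiset of $k$-tuples.*
2. *$\gamma_E(q,p,k)$ is defined likewise, except that words and $k$-tuples are read up to the addition of a constant vector.*

The reduction turns an algorithm of ratio $\rho$ for $k\,\mathrm{CSP}\text{-}p$ into one of ratio $\rho\,\gamma(q,p,k)$ for $k\,\mathrm{CSP}\text{-}q$, and of ratio $\rho\,\gamma_E(q,p,k)$ for $k\,\mathrm{CSP}(\mathcal E_q)$. With Nesterov's ratio $2-\pi/2$ for $2\,\mathrm{CSP}\text{-}2$ [8], it gives $(2-\pi/2)/(q-1)^2$ for $2\,\mathrm{CSP}\text{-}q$ [2].

The numbers $\gamma$ are now well understood. In [3], they are reduced to a small linear program, which is solved for $p=k$ and for $k\le2$. For the numbers $\gamma_E$, we know of no earlier general bound besides $\gamma_E\ge\gamma$. The values computed in [2] for $q\le7$ are irregular. For instance, $\gamma_E(q,2,2)$ is $1/q$ when $q\in\{3,4,5,7\}$, but $9/59$ when $q=6$. That paper ends by inviting a study of these numbers, especially for $p=k=2$.

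### 1.3 Outline

Our question is whether symmetry can be traded for arity: *under alphabet reduction, does a shift-invariant CSP of arity $k$ behave like a general CSP of arity $k-1$?* Each constraint depends on only $k-1$ differences. But different constraints involve different differences, so this observation does not turn the instance into one of arity $k-1$.

The answer is nevertheless positive, up to a factor polynomial in $k$. Section 2 recasts both families of numbers as extremal problems. Section 3 shows that $\gamma_E(q,p,k)$ is at most $\gamma(q-1,p-1,k-1)$, and within a factor $200k^8$ of it (Theorem 1). This determines the order of the loss.

**Corollary 1.** *Fix $k\ge2$. Uniformly for $q>p\ge k$, the worst-case differential ratio of the best $p$-valued solution on instances of $k\,\mathrm{CSP}(\mathcal E_q)$ is $\Theta((p/q)^{k-1})$, whereas $\gamma(q,p,k)=\Theta((p/q)^k)$.*

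Section 4 removes the constant factor when $k=2$. We find $\gamma_E(q,p,2)$ exactly for prime $q$ (Theorem 2), and asymptotically for all $q$ (Theorem 3). Taking $p=2$ sharpens the analysis of the algorithm of [2].

**Corollary 2.** *On $2\,\mathrm{CSP}(\mathcal E_q)$, the algorithm of [2] has differential ratio at least $(2-\pi/2)/q$ when $q$ is an odd prime, and at least $(2-\pi/2-o(1))/q$ as $q\to\infty$ through all integers.*

## 2 From Pairs of Arrays to Extremal Functions

### 2.1 Numbers $\gamma_E(q,p,k)$ as Worst-Case Ratios

Fix $q>p\ge k\ge2$. Let $\mathcal F$ be the real vector space of functions on words that is spanned by the shift-invariant functions of at most $k$ coordinates. For $f\in\mathcal F$, let $\beta_t(f)$ be the maximum of $f$ on the $t$-valued words.

**Lemma 1.** *We have*

$$\gamma_E(q,p,k)=\min\{\beta_p(f)\mid f\in\mathcal F,\ f\ge0,\ f(\iota)=1\},\tag{1}$$

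*and every minimizer satisfies $f\le1$. Moreover, $\gamma_E(q,p,k)$ is the least differential ratio of a best $p$-valued solution over all instances of $k\,\mathrm{CSP}(\mathcal E_q)$.*

*Proof.* Two arrays meet the column condition of Definition 1(2) exactly when every $f\in\mathcal F$ has the same sum over their rows. Consider the linear program that minimizes $\sum_u y_u$ over vectors $y,z\ge0$ indexed by words, with $y$ supported on the $p$-valued words, subject to

$$\sum_u y_uf(u)=f(\iota)+\sum_u z_uf(u),\qquad f\in\mathcal F.$$

A pair of arrays yields a feasible point: divide the row multiplicities by the number of shifts of $\iota$ in $\Phi$. Conversely, a rational feasible point yields a pair of arrays once denominators are cleared. The optimum is therefore $1/\gamma_E(q,p,k)$, which is finite since $\gamma_E\ge\gamma>0$ [2]. The dual program maximizes $f(\iota)$ subject to $f\ge0$ and $\beta_p(f)\le1$. This proves (1).

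Let $f$ be a minimizer and $v$ a word. The function $u\mapsto f(u\circ v)$ lies in $\mathcal F$, is nonnegative, and is at most $\gamma_E(q,p,k)$ on $p$-valued words. By (1), its value $f(v)$ at $\iota$ is at most $1$.

Finally, let $x^*$ be an optimal solution of an instance. The differential ratio of $(u(x^*_1),\dots,u(x^*_n))$, as a function of $u$, is feasible in (1). So some $p$-valued solution has ratio at least $\gamma_E(q,p,k)$. Conversely, a rational minimizer of (1) is itself a maximization instance, with optimum $1$ and worst value at least $0$. No $p$-valued solution of it has a greater ratio. $\square$

### 2.2 Numbers $\gamma(q,p,k)$ and Polynomial Extrapolation

We use three classical facts. Here $C_h$ is the Chebyshev polynomial of degree $h$.

- *Symmetrization* [7]. The mean of a polynomial of degree at most $h$ over the Boolean vectors of weight $j$ is a polynomial in $j$ of degree at most $h$.
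- *Markov's inequality* [10]. If $P$ has degree at most $h$ and maps an interval of length $\ell$ into one of length $D$, then $|P'|\le h^2D/\ell$ on the former.
- *Chebyshev's growth bound* [10]. If $P$ has degree at most $h$ and $|P|\le1$ on $[-1,1]$, then $|P(x)|\le C_h(x)$ for $x\ge1$.

For integers $a>b\ge h\ge1$, define

$$\Lambda(a,b,h)=\max\{P(a)\mid \deg P\le h,\ |P(j)|\le1\text{ for }j=0,\dots,b\}.$$

Quantities of this kind also govern approximate inclusion–exclusion [6]. For a subset $X$ of $\{0,\dots,b\}$ of size $h+1$, let

$$\lambda_X(a)=\sum_{x\in X}\ \prod_{y\in X\setminus\{x\}}\frac{a-y}{|x-y|}.$$

**Property 1.** We have $\Lambda(a,b,h)=\min_X\lambda_X(a)$, and a maximizing polynomial $P$ satisfies $P\ge-1$ on $\{0,\dots,a\}$. Furthermore,

$$\gamma(a,b,h)=\frac{2}{1+\Lambda(a,b,h)}.\tag{2}$$

*Proof.* By duality, $\Lambda$ is the least value of $\sum_j|c_j|$ over the identities $P(a)=\sum_{j\le b}c_jP(j)$ valid in degree at most $h$. A basic optimal solution has at most $h+1$ nonzero coefficients, so it is Lagrange's formula on some $X$. Its coefficients alternate in sign, and the last one is positive. A maximizing $P$ therefore alternates between $-1$ and $1$ on $X$, ending with $1$. All its roots are then real and smaller than $\max X$, so it increases beyond that point. This proves the first two claims.

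Culus and Toulouse [3, Corollary 1] show that $\gamma(a,b,h)$ is the greatest frequency of the all-ones row in a Boolean array with $a$ columns that coincides, on any $h$ columns and up to row order, with an array having at most $b$ ones per row. Dualize as in Lemma 1 and symmetrize. Then $\gamma(a,b,h)$ is the minimum of $\beta=\max_{0\le j\le b}Q(j)$ over the polynomials $Q$ of degree at most $h$ that are nonnegative on $\{0,\dots,a\}$ and satisfy $Q(a)=1$. Considering $2Q/\beta-1$ gives $2/\beta-1\le\Lambda$. Equality holds for $Q=(1+P)/(1+\Lambda)$. $\square$

**Property 2.** For $a>b\ge h\ge1$, the following hold.

1. $(a/b)^h\le\Lambda(a,b,h)\le(h+1)(2ha/b)^h$.
2. If $b>h$, then $\Lambda(a,b-1,h)\le(h+1)^2\Lambda(a,b,h)$.
3. $\Lambda(a,b,h)\ge C_h(2a/b-1)$. If $b\ge2h^2$, then also $\Lambda(a,b,h)\le2C_h(2a/b-1)$.
4. $C_h(sx)\le s^{h^2}C_h(x)$ for all $s,x\ge1$.

*Proof.* 1. For the lower bound, take $P(x)=(x/b)^h$. For the upper bound, take $X$ equally spaced with step $\lfloor b/h\rfloor\ge b/(2h)$.

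2. An optimal $X$ misses some $z\in\{0,\dots,b\}$. Decrease by one its elements greater than $z$, which gives a subset of $\{0,\dots,b-1\}$. In each term of $\lambda_X(a)$, at most $h$ distinct positive integers in the numerator increase by one. In the denominator, at most $h$ distinct integers, each at least $2$, decrease by one. Each of these two changes costs a factor at most $\prod_{i=1}^h(i+1)/i=h+1$.

3. For the lower bound, take $P(x)=C_h(2x/b-1)$. For the upper bound we argue as in [4]. Let $P$ be feasible and $M=\max_{[0,b]}|P|$. Markov's inequality gives $|P'|\le M$ on $[0,b]$, whence $M\le1+M/2$. Now apply Chebyshev's growth bound.

4. The roots of $C_h$ lie in $(-1,1)$ and are symmetric about $0$. A pair $\pm r$ contributes $2x^2/(x^2-r^2)$ to $xC_h'(x)/C_h(x)$, and a root at $0$ contributes $1$. This quotient is thus nonincreasing on $[1,\infty)$, and it equals $h^2$ at $1$. Integrating gives the claim. $\square$

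## 3 Two-Sided Bounds for Numbers $\gamma_E(q,p,k)$

**Theorem 1.** *For all integers $q>p\ge k\ge2$,*

$$\frac{\gamma(q-1,p-1,k-1)}{200\,k^8}\le\gamma_E(q,p,k)\le\gamma(q-1,p-1,k-1).$$

Corollary 1 follows by Lemma 1, identity (2) and Property 2(1). Throughout this section, $h=k-1$ and $\Lambda=\Lambda(q-1,p-1,h)$.

### 3.1 An Instance That Counts Equal Offsets

Call $u(c)-c$ the *offset* of the word $u$ at position $c$. Let $n_c(u)$ be the number of positions other than $c$ that have the same offset as $c$. Take a polynomial $P$ attaining $\Lambda$, and set

$$f(u)=\frac1q\sum_{c\in\mathbb Z_q}\frac{1+P(n_c(u))}{1+\Lambda}.$$

Expand $P(n_c(u))$ into products of at most $k-1$ indicators $[u(c')-u(c)=c'-c]$. All of them involve position $c$, so each product depends on at most $k$ coordinates. Thus $f\in\mathcal F$. Property 1 gives $f\ge0$, and $f(\iota)=1$.

Distinct positions with the same offset carry distinct symbols. A $p$-valued word therefore has $n_c(u)\le p-1$ for every $c$, so $\beta_p(f)\le2/(1+\Lambda)$. By (1) and (2), this is the upper bound of Theorem 1.

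### 3.2 Sharing Symbols Between Translates

The lower bound rests on the following idea. Disjoint translates of a set of positions can all carry shifted copies of $\iota$ while using the same few symbols. Markov's inequality then bounds the *sum* of their individual effects. This last step is the argument by which Nisan and Szegedy bound block sensitivity [9].

**Lemma 2.** *Let $f\in\mathcal F$ be nonnegative, let $\ell\ge1$ be an integer, and put $m=\lceil q/\ell\rceil$. There is a polynomial $H$ of degree at most $k-1$ such that*

$$H(m)=f(\iota)-f(\mathbf 0),\qquad |H(j)|\le k^2j^2\,\beta_{j\ell+1}(f)\quad(1\le j\le m).$$

*Proof.* Cut the positions $0,\dots,q-1$ into consecutive intervals $I_0,\dots,I_{m-1}$ of length $\ell$, the last one possibly shorter. For $S\subseteq\{0,\dots,m-1\}$, write $I_S=\bigcup_{i\in S}I_i$. Let $u_{S,b}$ be the word equal to $\iota$ on $I_S$ and to $b$ elsewhere, and put $g(S)=\mathbb E_bf(u_{S,b})$, with $b$ uniform in $\mathbb Z_q$.

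The function $g$ has degree at most $k$ in the indicator vector of $S$. Its mean $G(j)$ over the sets of size $j$ is thus a polynomial of degree at most $k$, with $G(0)=f(\mathbf 0)$ and $G(m)=f(\iota)$. Define $H(j)=m(G(j)-G(0))/j$. It has the required degree and value at $m$, and

$$\binom{m-1}{j-1}H(j)=\sum_{|S|=j}\bigl(g(S)-g(\emptyset)\bigr).\tag{3}$$

Every set of size $j$ is uniquely an integer translate $S_0+s$ with $\min S_0=0$. There are $\binom{m-1}{j-1}$ choices of $S_0$. Fix one of them. A translate $S_0+s$ meets at most $\binom j2$ translates with smaller $s$. Greedy colouring therefore splits the translates contained in $\{0,\dots,m-1\}$ into at most $\binom j2+1\le j^2$ families of pairwise disjoint sets.

Let $\mathcal D$ be one such family, and let $x\in[0,1]$. Activate each member of $\mathcal D$ independently with probability $x$, draw $b$ uniformly, and set

$$u(c)=\begin{cases}c-s\ell&\text{if }c\in I_{S_0+s}\text{ and }S_0+s\text{ is active},\\ b&\text{otherwise.}\end{cases}$$

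Apart from $b$, this word only uses the symbols $i\ell+r$ with $i\in S_0$ and $0\le r<\ell$. It is thus $(j\ell+1)$-valued. Given $b$, each coordinate depends on at most one activation. Hence $F(x)=\mathbb Ef(u)$ is a polynomial of degree at most $k$ that maps $[0,1]$ into $[0,\beta_{j\ell+1}(f)]$.

When $S=S_0+s$ is the only active set, adding $s\ell$ to every coordinate turns $u$ into $u_{S,b+s\ell}$. By shift invariance, the conditional mean of $f(u)$ is then $g(S)$. Consequently,

$$F'(0)=\sum_{S\in\mathcal D}\bigl(g(S)-g(\emptyset)\bigr).$$

Markov's inequality gives $|F'(0)|\le k^2\beta_{j\ell+1}(f)$. Summing over the families and over $S_0$ in (3) proves the lemma. $\square$

### 3.3 Proof of the Lower Bound

Let $f$ be a rational minimizer of (1), and put $\beta=\beta_p(f)=\gamma_E(q,p,k)$. For any $\ell$, the polynomial of Lemma 2 satisfies $H(m)\ge1-\beta$. We show that a suitable $\ell$ gives

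$$H(m)\le100\,k^8\Lambda\beta.\tag{4}$$

This implies $1\le100k^8(1+\Lambda)\beta$, which is the desired bound by (2). There are three cases.

**Case $k<p\le4k^2$.** Take $\ell=1$, so that $m=q$. For $1\le j\le p-1$ we have $|H(j)|\le16k^6\beta$. Applying the definition of $\Lambda$ to $j\mapsto H(j+1)$, and then Property 2(2), we get

$$H(q)\le16k^6\beta\,\Lambda(q-1,p-2,h)\le16k^8\Lambda\beta.$$

**Case $p=k$.** Take $\ell=1$ again. By [2, Lemma 1 and Theorem 2], every instance of arity $k$ over $k+1$ symbols has a $k$-valued solution of differential ratio at least $2^{-k}$. Applied to the restrictions of $f\ge0$ to $k+1$ symbols, this gives $\beta_{k+1}(f)\le2^k\beta$. Hence $|H(j)|\le k^4\beta$ for $1\le j<k$, and $|H(k)|\le2^kk^4\beta$.

The factor $2^k$ affects only one interpolation node, whose coefficient is small. Indeed, in Lagrange's formula for $H(q)$ on the nodes $1,\dots,k$, the coefficient of $H(r+1)$ has absolute value

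$$c_r=\binom{q-1}{h}\binom hr\frac{q-k}{q-1-r},\qquad 0\le r\le h.$$

These numbers sum to $\Lambda$, by Property 1. Since $q>k$, the last fraction is at least $1/k$, so $\Lambda\ge2^hc_h/k$. Therefore

$$H(q)\le k^4\beta\,(\Lambda+2^kc_h)\le k^4(1+2k)\Lambda\beta.$$

**Case $p>4k^2$.** Take $\ell=\lfloor(p-1)/(4k^2)\rfloor$ and $t=\lfloor(p-1)/\ell\rfloor$. Then $4k^2\le t<8k^2$ and $t<m$. For $1\le j\le t$ we have $|H(j)|\le64k^6\beta$. Put

$$x=2\,\frac{q-1}{p-1}-1,\qquad x'=2\,\frac{m-1}{t-1}-1.$$

From $(m-1)\ell\le q-1$ and $(t+1)\ell>p-1$, we obtain $x'+1\le(x+1)(t+1)/(t-1)$. As $x\ge1$, this yields

$$x'\le x\Bigl(1+\frac4{t-1}\Bigr)\le x\Bigl(1+\frac1{h^2}\Bigr).$$

Items 3 and 4 of Property 2 now give

$$H(m)\le128k^6\beta\,C_h(x')\le128\,\mathrm e\,k^6\beta\,C_h(x)\le128\,\mathrm e\,k^6\Lambda\beta.$$

Since $k\ge2$, inequality (4) holds in all three cases. Theorem 1 is proved. $\square$

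## 4 Sharp Values for Arity 2

Write $q=sp+r$ with $0\le r<p$, and define

$$\tau(q,p)=\frac{s\,p(p-1)+r(r-1)}{q(q-1)}\le\frac{p-1}{q-1}.$$

By convexity, this is the greatest proportion of pairs that lie within a class, over the partitions of $q$ points into classes of size at most $p$.

### 4.1 Prime Moduli

**Theorem 2.** *For all $q>p\ge2$, we have $\gamma_E(q,p,2)\le\tau(q,p)$. Equality holds when $q$ is prime.*

*Proof.* For the upper bound, use in (1) the proportion of pairs of positions with equal offsets. In a $p$-valued word, each offset occurs at most $p$ times.

Now let $q$ be prime, and let $v$ map $c\in\{0,\dots,q-1\}$ to its remainder modulo $p$. Define two arrays with $q(q-1)$ rows by

$$\Psi_{a,b}(c)=a^{-1}v(ac+b)\quad(a\ne0),\qquad \Phi_{x,y}(c)=\frac{v(y)-v(x)}{y-x}\,c\quad(x\ne y).$$

The rows of $\Psi$ are $p$-valued. Given columns $c\ne c'$, the map $(a,b)\mapsto(x,y)=(ac+b,ac'+b)$ is a bijection between the row indices, and

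$$\Psi_{a,b}(c')-\Psi_{a,b}(c)=\Phi_{x,y}(c')-\Phi_{x,y}(c).$$

So the column condition holds. Finally, $\Phi_{x,y}=\iota$ whenever $\lfloor x/p\rfloor=\lfloor y/p\rfloor$, which accounts for a proportion $\tau(q,p)$ of the rows. $\square$

Primality cannot be dropped from the exact statement.

**Proposition 1.** *An odd integer $q\ge3$ satisfies $\gamma_E(q,2,2)=1/q$ if and only if it is prime.*

*Proof.* For odd $q$ we have $\tau(q,2)=1/q$, so Theorem 2 settles the prime case. Let $o(e)$ be the additive order of $e\in\mathbb Z_q$, and put

$$f(u)=\frac1q\sum_{e\ne0}\frac{o(e)}{o(e)-1}\,\bigl|\{c\mid u(c+e)-u(c)=e\}\bigr|.$$

Suppose that $u$ takes two values, which differ by $d$. Only $e=d$ and $e=-d$ contribute. For each of them, the counted pairs $\{c,c+e\}$ are disjoint, so every coset of $\langle d\rangle$ contains at most $(o(d)-1)/2$ of them. Hence $\beta_2(f)\le1$. On the other hand, $f(\iota)=q-1+\sum_{e\ne0}1/(o(e)-1)$, which exceeds $q$ when $q$ is composite. Apply (1) to $f/f(\iota)$. $\square$

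The effect of the factorization of $q$ nevertheless vanishes in the limit.

**Theorem 3.** *For every $\varepsilon>0$ there is $q_0$ such that, for all $q\ge q_0$ and $2\le p<q$,*

$$(1-\varepsilon)\,\tau(q,p)\le\gamma_E(q,p,2)\le\tau(q,p).$$

In the proof, which fills the rest of this section, subgroups of $\mathbb Z_q^2$ take over the role of the linear maps $\Phi_{x,y}$.

### 4.2 Averages over Subgroups

Let $f$ be a minimizer of (1) for $k=2$, and put $\beta=\gamma_E(q,p,2)$. The mean of $f(u(\cdot+s))$ over $s\in\mathbb Z_q$ is again a minimizer. We may therefore write

$$f(u)=f(\mathbf 0)+\frac1q\sum_{c,c'}w\bigl(c'-c,\ u(c')-u(c)\bigr),\tag{5}$$

where $w(e,0)=w(0,v)=0$ and $w(-e,-v)=w(e,v)$. Recall that $0\le f\le1$.

We first note that

$$|w(e,v)|\le3/2.\tag{6}$$

To see this for $e\ne0$, choose $\nu\ge q/3$ disjoint pairs $\{c,c+e\}$. Give each pair, and each remaining position, an independent uniform symbol. Adding $v$ at the second position of every pair changes the mean of $f$ by $2\nu w(e,v)/q$, and this change is at most $1$ in absolute value.

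Let $\phi$ be a uniformly random homomorphism $\mathbb Z^r\to\mathbb Z_q$. For $x,y\in\mathbb Z^r$, put $L(x,y)=\mathbb E\,w(\phi x,\phi y)$. Write $\gcd(x)$ for the greatest common divisor of the coordinates of $x$.

**Lemma 3.** *For $x\ne0$ and every $y$,*

$$-2\beta\gcd(x)/q\le L(x,y)\le\gcd(x)/q.$$

*If $\gcd(x)=1$, then $L(x,x)\ge(1-\beta)/q$.*

*Proof.* If $\gcd(x)=1$, then $\phi x$ is uniform, and (5) gives $qL(x,x)=f(\iota)-f(\mathbf 0)\ge1-\beta$.

In general, $(\phi x,\phi y)$ is uniform on a subgroup $K$ of $\mathbb Z_q^2$. Its first projection is $d\mathbb Z_q$, where $d=\gcd(q,\gcd(x))$. For each coset $A$ of $d\mathbb Z_q$, fix $c_A\in A$ and draw a uniform symbol $b_A$ and a fair bit $\xi_A$. For $c\in A$, draw $z_c$ uniformly subject to $(c-c_A,z_c)\in K$. Draw one more uniform symbol $b$. All these draws are independent. For $c\in A$, set

$$u(c)=b_A+z_c,\qquad u'(c)=b_A,\qquad u''(c)=\xi_Ab.$$

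Between positions in different cosets, the difference of symbols is uniform in both $u$ and $u'$. Between distinct positions $c,c'$ of one coset, it is $0$ in $u'$, and in $u$ it is uniform on the fibre of $K$ over $c'-c$. By (5),

$$\mathbb Ef(u)-\mathbb Ef(u')=(q/d)\,L(x,y).$$

The upper bound follows from $0\le f\le1$.

In $u''$, the difference is $0$ within a coset. Between different cosets, its law is an equal mixture of the point mass at $0$ and the uniform law. Hence $\mathbb Ef(u')=2\,\mathbb Ef(u'')-f(\mathbf 0)$. This is at most $2\beta$ because $u''$ is $2$-valued, and the lower bound follows. $\square$

For $r\ge3$, the errors in Lemma 3 are small on average. Indeed, for every integer $R\ge1$,

$$\sum_{0<\|x\|_\infty<R}\gcd(x)\le\sum_{1\le d<R}d\,(3R/d)^r\le2(3R)^r.\tag{7}$$

### 4.3 A Small Proportion of the Symbols

We tile a box of $\mathbb Z^r$ periodically, and pack $\mathbb Z_q$ with translates of its image under $\phi$. Let $B=\{0,\dots,N-1\}^r$. Let $\mu$ be the greatest size of a fibre of $\phi$ on $B$, and let $\nu$ be the greatest number of pairwise disjoint translates of $\phi(B)$.

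The next lemma says that this packing is almost perfect when $B$ is small. It is a finite relative of Rokhlin's lemma for $\mathbb Z^r$ [5], and its proof uses a random ordering as in [1].

**Lemma 4.** *For all integers $r\ge3$ and $M,N\ge1$,*

$$\mathbb E\,\frac{q\mu^2}{\nu N^r}\le\Bigl(1+\frac1M\Bigr)^r+\frac{4(9MN)^r}{q}.$$

*Proof.* Let $Z$ count the vectors $x\in\ker\phi$ with $0<\|x\|_\infty<MN$. Since $\Pr[\phi x=0]\le\gcd(x)/q$, inequality (7) gives $\mathbb EZ\le2(3MN)^r/q$.

Suppose $Z=0$. Then $\phi$ is injective on $B'=\{0,\dots,MN-1\}^r$, and $\mu=1$. Each of the $q$ sets $s+\phi(B')$ splits into $M^r$ disjoint translates of $\phi(B)$, which we call its pieces. Order these $q$ sets at random, and keep a piece if it meets no earlier set. The kept pieces are pairwise disjoint. A piece meets at most $|B-B'|\le((M+1)N)^r$ of the sets, including its own, so it is kept with probability at least $((M+1)N)^{-r}$. Thus $q/(\nu N^r)\le(1+1/M)^r$.

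Suppose $Z\ge1$. By maximality, $\nu\ge q/|\phi(B-B)|$. Choose one preimage in $B-B$ of each element of $\phi(B-B)$, and add to it a fixed largest fibre in $B$. The resulting sets are disjoint and lie in $B-B+B$, so $\mu\,|\phi(B-B)|\le(3N)^r$. Hence

$$\frac{q\mu^2}{\nu N^r}\le3^r\mu\le3^r(1+Z)\le2\cdot3^rZ.$$

Combining the two cases proves the lemma. $\square$

A *tile* is a complete set $D$ of coset representatives of a subgroup of finite index in $\mathbb Z^r$. Let $t(D)$ be the mean, over $v\in D$, of the number of $v'\in D$ with $\gcd(v'-v)=1$.

**Property 3.** For every $\varepsilon\in(0,1)$ there is $r_0$ with the following property. Every $p\ge2$ admits a tile $D\subseteq\{0,\dots,\ell-1\}^r$ such that

$$3\le r\le r_0,\qquad |D|\le p,\qquad \ell^r\le2^{r_0}p,\qquad t(D)\ge(1-\varepsilon)(p-1).$$

*Proof.* Take two independent uniform points of $\{0,\dots,\ell-1\}^r$, where $\ell\ge2$. If their difference does not have gcd $1$, it is divisible by some $d\in\{2,\dots,\ell\}$. This has probability at most

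$$\sum_{d=2}^{\ell}\bigl(\lceil\ell/d\rceil/\ell\bigr)^r\le(2/3)^r+\sum_{d\ge3}(2/d)^r.$$

Fix $r_1\ge3$ for which the right-hand side is at most $\varepsilon/2$. For $p$ greater than some $p_0$, the whole cube with $r=r_1$ and $\ell=\lfloor p^{1/r_1}\rfloor$ has at least $(1-\varepsilon/2)p$ points, and is a suitable tile.

For $p\le p_0$, take $r=p+1$ and $\ell=2$, and let $D$ consist of $0$ and the first $p-1$ unit vectors. This set represents the cosets of the kernel of $x\mapsto\sum_i ix_i\bmod p$, and $t(D)=p-1$. Put $r_0=\max\{r_1,p_0+1\}$. $\square$

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ such that $\gamma_E(q,p,2)\ge(1-5\varepsilon)(p-1)/q$ whenever $2\le p\le\eta q$.*

*Proof.* Take $D$ from Property 3, and let $\rho(z)\in D$ be the representative of $z\in\mathbb Z^r$. Put $N=M\ell$, where $M\ge3$ is chosen below. With $\sigma$ uniform in $D$, define

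$$W_\phi=\mathbb E_\sigma\sum_{z\ne z'\in B}w\Bigl(\phi(z'-z),\ \phi\bigl(\rho(z'+\sigma)-\rho(z+\sigma)\bigr)\Bigr).$$

*An upper bound for each $\phi$.* Choose $\nu$ disjoint translates $s_i+\phi(B)$. Independently for each $i$ and each fibre of $\phi$ on $B$, select at most one point of the fibre, each point having probability $1/\mu$. Draw independent uniform $\sigma_i\in D$. If $z$ is selected for $i$, set

$$u(s_i+\phi z)=\phi(\rho(z+\sigma_i)),\qquad u'(s_i+\phi z)=\phi(\sigma_i).$$

At every other position, give $u$ and $u'$ a fresh independent copy of $\phi(\sigma)$.

Condition on the selections. In both words, every coordinate is distributed as $\phi(\sigma)$, and two coordinates are independent unless both were selected for the same $i$. Pairs selected for the same $i$ contribute zero to (5) in $u'$. Two points in different fibres are both selected with probability $1/\mu^2$, while two points in one fibre contribute zero to $W_\phi$. Hence

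$$\mathbb Ef(u)-\mathbb Ef(u')=\frac{\nu}{q\mu^2}\,W_\phi.$$

Since $u$ is $p$-valued and $f\ge0$, we conclude that $W_\phi\le\beta q\mu^2/\nu$.

*A lower bound on average.* Averaging over $\phi$ turns each term of $W_\phi$ into a value of $L$. At least $(N-2\ell)^r$ points $z\in B$ satisfy $z+D-D\subseteq B$. For such a point, $v=\rho(z+\sigma)$ is uniform in $D$. Each $v'\in D$ with $\gcd(v'-v)=1$ gives a point $z'=z+v'-v\in B$ with $\rho(z'+\sigma)=v'$. By Lemma 3, the corresponding term is at least $(1-\beta)/q$.

For each $z\in B$, Lemma 3 and (7) bound the sum of all the other terms below by $-4\beta(3N)^r/q$. Thus

$$\frac{\mathbb EW_\phi}{N^r}\ge\Bigl(1-\frac2M\Bigr)^r\frac{t(D)(1-\beta)}q-\frac{4\beta(3N)^r}{q}.$$

*Conclusion.* The two bounds and Lemma 4 give

$$\Bigl(1-\frac2M\Bigr)^r\frac{t(D)(1-\beta)}q\le\beta\Bigl[\Bigl(1+\frac1M\Bigr)^r+8(18M^2)^{r_0}\,\frac pq\Bigr].$$

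Choose $M$ with $(1-2/M)^{r_0}\ge1-\varepsilon$ and $(1+1/M)^{r_0}\le1+\varepsilon$, and put $\eta=\varepsilon/(8(18M^2)^{r_0})$. If $p\le\eta q$, Theorem 2 gives $\beta\le p/q\le\varepsilon$. Therefore

$$\beta\ge\frac{(1-\varepsilon)^3}{1+2\varepsilon}\cdot\frac{p-1}q\ge(1-5\varepsilon)\,\frac{p-1}q.\qquad\square$$

### 4.4 A Positive Proportion of the Symbols

When $p$ is comparable to $q$, we use words with a bounded number of offsets instead. For $\theta\in(0,1]$, put

$$\kappa(\theta)=\lfloor1/\theta\rfloor\,\theta^2+\bigl(1-\lfloor1/\theta\rfloor\,\theta\bigr)^2.$$

This function is continuous, its derivative lies in $[0,2]$ wherever it exists, and $\kappa(\theta)\ge\theta/2$. Moreover,

$$\tau(q,p)=\frac{q\,\kappa(p/q)-1}{q-1}\le\kappa(p/q).$$

**Lemma 6.** *Fix $0<\delta<\eta<1$. Uniformly for $\eta q\le p<q$ with $p\ge2$,*

$$\gamma_E(q,p,2)\ge\kappa(p/q)-2\delta-O_\delta(q^{-1/2}).$$

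*Proof.* Put $\theta=p/q-\delta$ and $N=\lceil4/\delta\rceil$. For real $z$, let $i(z)=\lfloor(z-\lfloor z\rfloor)/\theta\rfloor$.

Draw $a\in\mathbb Z_q$ uniformly. Cut each coset of $\langle a\rangle$ into as many blocks $\{c_0+na\mid0\le n<N\}$ of $N$ distinct positions as possible. Treat the leftover positions as blocks of length one. Their proportion $\lambda(a)$ is at most $N/o(a)$. There are at most $d$ elements of order $d$, and $q$ has at most $2\sqrt q$ divisors. Hence $\mathbb E\lambda(a)\le2N/\sqrt q$.

Give each block an independent uniform $\sigma\in[0,1)$, and define on it

$$u(c_0+na)=c_0+\bigl(n-i(\sigma+n\theta)\bigr)a.$$

The number $n-i(\sigma+n\theta)$ is the least integer $n'$ such that $\sigma+n'\theta\ge\lfloor\sigma+n\theta\rfloor$. It thus takes at most $\theta N+2$ values on a full block. Altogether, $u$ uses at most $q(\theta+2/N+\lambda(a))$ symbols, so it is $p$-valued unless $\lambda(a)>\delta/2$. That event has probability $O_\delta(q^{-1/2})$, and $f\le1$. Therefore

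$$\beta\ge\mathbb Ef(u)-O_\delta(q^{-1/2}).\tag{8}$$

Compare $u$ with the word $u'(c)=c-i(\sigma_c)a$, where the $\sigma_c$ are independent and uniform in $[0,1)$. Given $a$, pairs of coordinates from different blocks have the same law in $u$ and $u'$. By (5),

$$\mathbb E[f(u)-f(u')\mid a]=\frac{1-\lambda(a)}N\sum_{\substack{0\le n,n'<N\\ n\ne n'}}\mathbb E_{y,y'}\bigl[w((n'-n)a,\,ya)-w((n'-n)a,\,y'a)\bigr].$$

Here $y$ and $y'$ are random integers whose laws depend on $n,n',\theta$, but not on $a$. If $1-\lambda(a)$ is replaced by $1$, then Lemma 3 with $r=1$ bounds the mean over $a$ by $4N^2/q$ in absolute value. By (6), the replacement changes this mean by at most $3N\,\mathbb E\lambda(a)$. Thus

$$|\mathbb Ef(u)-\mathbb Ef(u')|=O_\delta(q^{-1/2}).\tag{9}$$

Finally, for $c\ne c'$ we have $u'(c')-u'(c)=c'-c+Ja$, where $J=i(\sigma_c)-i(\sigma_{c'})$. The variable $J$ is independent of $a$, its law is the same for all pairs, and $\Pr[J=0]=\kappa(\theta)$. If $\xi$ is a uniformly random word, the difference $\xi(c')-\xi(c)$ has the law of $a$. So (5) yields

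$$\mathbb Ef(u')=\sum_j\Pr[J=j]\;\mathbb Ef(\iota+j\xi)\ge\kappa(\theta)\ge\kappa(p/q)-2\delta.$$

Together with (8) and (9), this proves the lemma. $\square$

*Proof of Theorem 3.* The upper bound is in Theorem 2. Assume $\varepsilon<1$, and obtain $\eta$ from Lemma 5 applied with $\varepsilon/10$. For $p\le\eta q$ and $q\ge2/\varepsilon$, that lemma gives the lower bound, since $\tau(q,p)\le(p-1)/(q-1)$.

For $p>\eta q$, apply Lemma 6 with $\delta=\varepsilon\eta/8$. As $\kappa(p/q)\ge\eta/2$, we get $\gamma_E(q,p,2)\ge(1-\varepsilon)\kappa(p/q)\ge(1-\varepsilon)\tau(q,p)$ for all large $q$. $\square$

Corollary 2 follows from Theorems 2 and 3, because $\tau(q,2)$ equals $1/q$ for odd $q$ and $1/(q-1)$ for even $q$.

## 5 Concluding Remarks

Our results can be checked against the computations in [2, Table 4]. Theorem 2 recovers the nine values of $\gamma_E(q,p,2)$ given there for $q\in\{3,5,7\}$. For arity $3$, the upper bound of Theorem 1 is attained in five of the nine computed cases (Table 1).

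**Table 1.** The upper bound of Theorem 1 for $k=3$, with values from [2].

| $(q,p)$ | (4,3) | (5,3) | (6,3) | (5,4) | (6,4) | (7,4) | (6,5) | (7,5) | (7,6) |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_E(q,p,3)$ | 1/4 | 1/11 | 38425/701342 | 1/3 | 1/6 | 5/52 | 4/9 | 2/9 | 1/2 |
| $\gamma(q-1,p-1,2)$ | 1/4 | 1/9 | 1/16 | 1/3 | 1/6 | 1/10 | 4/9 | 1/4 | 1/2 |

The factor $200k^8$ has not been optimized. Since $\gamma(q-1,p-1,1)=(p-1)/(q-1)$, Lemma 5 shows that for $k=2$ the quotient $\gamma_E(q,p,k)/\gamma(q-1,p-1,k-1)$ tends to $1$ as $p/q\to0$. We do not know whether this holds for any $k\ge3$. We also have no exact formula for $\gamma_E(q,p,2)$ at general composite $q$.

Finally, our upper bounds concern the restriction of all variables to one common set of $p$ symbols. They do not limit algorithms that use the whole alphabet.
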